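\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Explicit Newton matrices in cubic time for projection equations and the nearest correlation matrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Newton matrix of the nearest correlation matrix problem is usually considered too expensive to form, at $O(n^4)$ operations. Armijo, Bello-Cruz and Haeser replace it with an explicit diagonal matrix. We ask how good an explicit matrix costing $O(n^3)$ can be. No diagonal matrix is uniformly good, but running sums over the sorted spectrum approximate the Newton matrix to any fixed relative accuracy in $O(n^3)$ operations, whatever the eigenvalues are. The resulting methods converge locally with factors at most $1/2,\ 1/16,\ 1/98,\dots$ for every input, even without strict complementarity. The exact Newton matrix costs $O(n^3\log^2n)$. We also solve the problem globally, with an arbitrary positive definite weight matrix, in $n^{\omega+1/2}$ operations up to logarithmic factors, where $\omega$ is an exponent for matrix multiplication.
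\end{abstract}

\section{Introduction}

This paper concerns the projection equation
\begin{equation}\label{eq:main}
F(y):=\A P(G+\A^*y)-b=0,\qquad y\in\R^m,
\end{equation}
where $P$ projects the space $\sym^n$ of symmetric matrices onto the positive semidefinite cone $\sym^n_+$, $G\in\sym^n$, $b\in\R^m$, and $\A X=\diag(B^TXB)$ for some $B\in\R^{n\times m}$. If $\bar y$ solves \eqref{eq:main}, then $\bar Z=P(G+\A^*\bar y)$ solves the semidefinite least squares problem
\begin{equation}\label{eq:sdls}
\begin{matrix}
\text{min} & \frac12\|Z-G\|^2,\\
\text{s.t.} & \A Z=b,\quad Z\in\sym^n_+.
\end{matrix}
\end{equation}
Such a $\bar y$ exists when $\A$ is onto and some feasible point is positive definite \cite{Malick}. The choice $B=\Id$ and $b=e$, the vector of ones, is the nearest correlation matrix problem. The choice $B=W^{-1/2}$ gives Higham's version with a weight matrix $W\succ0$ \cite{Higham}. We take $m=n$ in the rest of this overview.

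The semi-smooth Newton method of Qi and Sun \cite{QiSun} is
\begin{equation}\label{eq:newton}
y^{k+1}=y^k-M_k^{-1}F(y^k),
\end{equation}
where $M_k=J(y^k)$ is a generalized Jacobian of $F$. Applying $J$ to a vector costs $O(n^3)$, so forming it column by column, as in \cite{Im}, costs $O(n^4)$. For this reason Qi and Sun use conjugate gradients, Borsdorf and Higham \cite{BH} add a diagonal preconditioner, and Toh, T\"ut\"unc\"u and Todd \cite{TTT} solve the analogous interior-point system iteratively. The work per step then depends on the conditioning of the instance.

Armijo, Bello-Cruz and Haeser \cite{ABH} avoid inner iterations. They prove that every Clarke Jacobian $V$ of the projection onto a closed convex cone $\K$ at $x$ satisfies $Vx=P_\K(x)$. For correlation matrices they take $V$ to be multiplication by the spectral projector onto the positive eigenspace, which makes $M_k$ diagonal. They report cheaper but more numerous iterations. As we show in Section~\ref{sec:ncm}, this operator satisfies their identity but is in general not a Clarke Jacobian, and the convergence factor can be arbitrarily close to one. Their approach suggests a question:

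\begin{quote}
\emph{Is there a matrix $M_k$ that can be written down in $O(n^3)$ operations, as theirs can, and that gives \eqref{eq:newton} a local convergence factor bounded by an absolute constant below one?}
\end{quote}

The answer is yes. For every $\delta\in(0,1/3]$ we form a matrix between $(1-\delta)J$ and $(1+\delta)J$ in $O(n^3\log(1/\delta))$ operations, with no dependence on the eigenvalues (Theorem~\ref{th:assembly}). With it, \eqref{eq:newton} has asymptotic factor at most $\delta/(1-\delta)$ (Theorem~\ref{th:step}). This holds even at solutions where $J$ is discontinuous, because our approximation keeps the identity of \cite{ABH} exact. A quadratically convergent version reaches accuracy $\eps$ from a nearby point in $O(n^3(\log\log(1/\eps))^3)$ operations.

Explicit matrices also lower the global complexity. Let $L$ be the logarithm of the size of the data and of $1/\eps$. The best bounds we know that depend on these only through $L$ are $O(n^{4.5}L)$ for short-step path following, and order $n^4$ for cutting planes \cite{LSW} applied to the dual. Fast matrix multiplication reduces the latter to $n^{\omega+1}$, up to logarithms. We obtain $O(n^{3.5}L)$ with ordinary linear algebra and $O(n^{\omega+1/2}L^2)$ with fast multiplication, for all $G$ and $W$.

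The structure we exploit is that each entry of $J$ involves a bilinear form with the Cauchy kernel $1/(a+c)$, and fast summation of that kernel is classical. The closest work we know is in electronic structure theory, where sums of the same shape are evaluated in cubic time by quadrature \cite{Kim}. There the cost depends on the ratio of spectral width to spectral gap, as does the length of the best separable expansion \cite{Moussa}. Our running sums are an elementary substitute for a fast multipole method \cite{GR}, and they need no tree. We use the polynomials of Cohen, Rodriguez Villegas and Zagier \cite{CVZ}, and for high accuracy the ideas of \cite{Gerasoulis,PRT}. The $O(\sqrt n\,L)$ iteration count follows the standard theory of \cite{NN}; see \cite{Dai} for smoothing Newton methods with linear objectives. To our knowledge, the Newton matrices, their local rates and the operation counts for \eqref{eq:sdls} are new.

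After some preliminaries, Section~\ref{sec:matrix} constructs the matrices and Section~\ref{sec:local} studies local convergence. Section~\ref{sec:global} contains the global bounds. Section~\ref{sec:ncm} returns to correlation matrices and to the iteration of \cite{ABH}.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, $t^+=\max\{t,0\}$, and $\|h\|_M=(h^TMh)^{1/2}$. We count exact arithmetic operations and comparisons. As usual, a spectral decomposition is charged $O(n^3)$ and a scalar square root $O(1)$. Theorem~\ref{th:fast} uses no spectral decompositions.

Given $y$, let $X=G+\A^*y=U\Diag(\lambda)U^T$, where $\lambda_1\ge\dots\ge\lambda_n$ and $U$ is orthogonal with columns $u_i$. Put $v_i=B^Tu_i$. For $\Theta\in\R^{n\times n}$ define
$$M[\Theta]=\sum_{i,j}\Theta_{ij}\,(v_i\circ v_j)(v_i\circ v_j)^T=\sum_{i,j}\Theta_{ij}\,(v_iv_i^T)\circ(v_jv_j^T).$$
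Since $\A^*h=B\Diag(h)B^T$, we have $(v_i\circ v_j)^Th=u_i^T(\A^*h)u_j$, and so
\begin{equation}\label{eq:form}
h^TM[\Theta]h=\sum_{i,j}\Theta_{ij}\big(u_i^T(\A^*h)u_j\big)^2.
\end{equation}
Thus entrywise inequalities between weights give semidefinite inequalities between matrices. For symmetric $\Theta$ we have $M[\Theta]=\A\V_\Theta\A^*$, where $\V_\Theta H=U(\Theta\circ(U^THU))U^T$. The Newton matrix of \cite{QiSun} is
$$J(y)=M[\Omega],\qquad \Omega_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\quad(0/0:=0).$$
It does not depend on the choice of $U$. We rely on three known results.

\begin{theorem}[Strong semi-smoothness \cite{SunSun,QiSun}]\label{th:ss}
The operator $\V_\Omega$ is a Clarke Jacobian of $P$ at $X$. Near a nonsingular $X$ the map $P$ is smooth, with derivative $\V_\Omega$. For every $\bar X\in\sym^n$, as $X\to\bar X$,
$$P(X)-P(\bar X)-\V_\Omega(X-\bar X)=O(\|X-\bar X\|^2).$$
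\end{theorem}

\begin{lemma}[Fast polynomial arithmetic \cite{GG}, Chapters 8--10]\label{le:poly}
Each of the following costs $O(d\log^2(d+1))$ operations: evaluating a polynomial of degree at most $d$ at $d$ points; writing a sum of $d$ fractions with constant numerators and denominators of degree at most one as a single fraction; finding the first $d$ Taylor coefficients of such a sum.
\end{lemma}

A $C^3$ function $f$ on an open convex set is called \emph{self-concordant} if $\nabla^2f\succ0$, $f$ tends to infinity at the boundary, and $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$. Here $\|h\|_x^2=\langle h,\nabla^2f(x)h\rangle$, and $\|\cdot\|_x^*$ denotes the dual norm.

\begin{theorem}[Self-concordance \cite{NN}, Chapter 2]\label{th:sc}
The function $-\log\det$ is self-concordant. The property is preserved by adding a convex quadratic, by composition with an injective affine map, and by convex conjugation. If $f$ is self-concordant and $\rho=\|h\|_x<1$, then
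$$\nabla^2f(x+h)\succeq(1-\rho)^2\nabla^2f(x),\qquad \|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_x^*\le\frac{\rho^2}{1-\rho}.$$
\end{theorem}

\section{On the Newton matrix of the semidefinite projection}\label{sec:matrix}

This section shows how to form $J(y)$ and its approximations. Let $T_p$ be the Chebyshev polynomial of degree $p\ge1$ and put $\delta_p=1/T_p(3)$. Then $\delta_1=1/3$, $\delta_2=1/17$, $\delta_3=1/99$ and $\delta_p\le3^{-p}$. The numerator of
$$q_p(t)=\frac{1-\delta_pT_p(1-2t)}{1+t}=\sum_{\ell=0}^{p-1}\gamma_\ell t^\ell$$
vanishes at $t=-1$, so $q_p$ is a polynomial. Its coefficients cost $O(p)$ operations \cite{CVZ}. For example, $q_1=2/3$ and $q_2(t)=8(2-t)/17$. For $a>0$ and $c\ge0$ set
$$\kappa_p(a,c)=\frac1{\max\{a,c\}}\,q_p\!\left(\frac{\min\{a,c\}}{\max\{a,c\}}\right).$$
Since $|T_p|\le1$ on $[-1,1]$, at all scales of $a$ and $c$ we have
\begin{equation}\label{eq:kernel}
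|(a+c)\,\kappa_p(a,c)-1|\le\delta_p.
\end{equation}

\begin{lemma}\label{le:sweep}
Let $a_i>0$ and $c_j\ge0$ be $n$ numbers in total, given in one sorted list. For any reals $x_i$ and $w_j$, the sum $\sum_{i,j}\kappa_p(a_i,c_j)x_iw_j$ can be computed in $O(pn)$ operations.
\end{lemma}

\begin{proof}
With the convention $0^0=1$, the sum equals
\begin{equation}\label{eq:sweep}
\sum_{\ell=0}^{p-1}\gamma_\ell\sum_ix_i\Big(a_i^{-\ell-1}\sum_{j:\,c_j\le a_i}c_j^\ell w_j+a_i^{\ell}\sum_{j:\,c_j>a_i}c_j^{-\ell-1}w_j\Big).
\end{equation}
For fixed $\ell$, the first inner sums are the running totals of one ascending sweep through the list. The second are those of one descending sweep.
\end{proof}

We call a symmetric $\Theta$, and the matrix $M[\Theta]$, \emph{$\delta$-admissible} at $y$ if
\begin{equation}\label{eq:adm}
|\Theta_{ij}-\Omega_{ij}|\le\delta\,\Omega_{ij}\quad\text{and}\quad\Theta_{ii}=\Omega_{ii}\qquad\text{for all }i,j.
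\end{equation}
By \eqref{eq:form}, the first condition gives $(1-\delta)J(y)\preceq M[\Theta]\preceq(1+\delta)J(y)$. The second gives $\V_\Theta X=P(X)$, the identity of \cite[Theorem 2.1]{ABH}.

\begin{theorem}[Explicit Newton matrices]\label{th:assembly}
Given the spectral decomposition of $X$, and after $O(n^2m)$ preliminary operations, one can form:
\begin{itemize}
\item[\bf(i)] a $\delta_p$-admissible matrix in $O(p\,nm^2)$ operations, using running sums only;
\item[\bf(ii)] a $\delta_p$-admissible matrix in $O(nm^2\log^2(p+1))$ operations;
\item[\bf(iii)] the exact matrix $J(y)$ in $O(nm^2\log^2(n+1))$ operations.
\end{itemize}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Compute the vectors $v_i$. Put $a_i=\lambda_i$ when $\lambda_i>0$ and $c_j=-\lambda_j$ when $\lambda_j\le0$. Merge these numbers into one increasing list, placing $c_j$ before $a_i$ in case of a tie. With $Q=\sum_{\lambda_i>0}v_iv_i^T$, which costs $O(nm^2)$, the $(k,l)$ entry of $J(y)$ is
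\begin{equation}\label{eq:entry}
Q_{kl}^2+2\sum_{i,j}\frac{x_iw_j}{a_i+c_j},\qquad x_i=a_i(v_i)_k(v_i)_l,\quad w_j=(v_j)_k(v_j)_l.
\end{equation}
Suppose we replace $1/(a_i+c_j)$ by $\kappa_p(a_i,c_j)$ on a set of pairs $(i,j)$ that does not depend on $(k,l)$. This replaces the off-diagonal weights $\Omega_{ij}=\Omega_{ji}=a_i/(a_i+c_j)$ by $a_i\kappa_p(a_i,c_j)$ on those pairs. By \eqref{eq:kernel}, the result is $\delta_p$-admissible.

For (i), make the replacement on all pairs and apply Lemma~\ref{le:sweep} to each entry.

For (iii), use Lemma~\ref{le:poly} to write $\sum_jw_j/(t+c_j)$ as one fraction and to evaluate it at all the points $a_i$. This gives \eqref{eq:entry} in $O(n\log^2(n+1))$ operations.

For (ii) we may assume $p<n$, by (iii). Cut the list into at most $2n/p$ consecutive blocks of length at most $p$. Pairs within one block are summed exactly, as in (iii). For pairs in different blocks we use $\kappa_p$ and sweep block by block. The ascending sweep maintains the $p$ totals $\sum_jc_j^\ell w_j$, $0\le\ell<p$, over the earlier blocks. By \eqref{eq:sweep}, their contribution to the current block is obtained by evaluating one polynomial of degree at most $p$ at the points $1/a_i$ of that block. The totals are then increased by the first $p$ Taylor coefficients of $\sum_jw_j/(1-c_jt)$, summed over the block. The descending sweep is the same, with the points $a_i$ and the function $\sum_jw_j/(c_j-t)$. It omits the indices with $c_j=0$, which precede every $a_i$. By Lemma~\ref{le:poly}, each block costs $O(p\log^2(p+1))$ per entry.
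\end{proof}

The constant in (i) is small. If the vectors are scaled by the required powers beforehand, each of the $2p$ sweeps uses at most three floating-point operations per eigenvalue and entry. Counting $Q$ and using symmetry, the total is at most $(3p+1)nm^2$ to leading order.

The case distinction in $\kappa_p$ cannot be replaced by a short separable expansion $\sum_\ell f_\ell(a)g_\ell(c)$. Take $n=2r$, $a_i=t^{2i}$ and $c_j=t^{2j-1}$ for $1\le i,j\le r$. As $t\to\infty$, the matrix $(a_i/(a_i+c_j))$ tends to the lower triangular matrix of ones. For large $t$, every approximation with entrywise relative error at most $1/3$ is therefore nonsingular, so a separable expansion needs $n/2$ terms.

The construction extends to other cones at the price of a logarithm. Let $\K\subseteq\sym^n$ be a closed convex cone invariant under orthogonal conjugation, and let $\pi$ be the projection of $\R^n$ onto $\{z:\Diag(z)\in\K\}$.

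\begin{proposition}
Suppose that the $\lambda_i$ are distinct and that $\pi$ is differentiable at $\lambda$. Given $U$, $\lambda$, $z=\pi(\lambda)$ and $\pi'(\lambda)$, a matrix between $(1-\delta_p)\A P_\K'(X)\A^*$ and $(1+\delta_p)\A P_\K'(X)\A^*$ can be formed in $O(p\,nm^2\log(n+1)+n^2m)$ operations.
\end{proposition}

\begin{proof}
The map $P_\K$ is the gradient of the convex spectral function $\frac12\|P_\K(\cdot)\|^2$. The Hessian formula of \cite{LS} gives
$$\A P_\K'(X)\A^*=\sum_{i,j}\pi'(\lambda)_{ij}(v_i\circ v_i)(v_j\circ v_j)^T+\sum_{i\ne j}\frac{z_i-z_j}{\lambda_i-\lambda_j}\,(v_iv_i^T)\circ(v_jv_j^T).$$
By convexity, the first sum is positive semidefinite and the quotients are nonnegative. Compute the first sum exactly. Choose $\theta$ strictly between the two halves of the spectrum. For $\lambda_i>\theta>\lambda_j$, replace the quotient by $(z_i-z_j)\kappa_p(\lambda_i-\theta,\theta-\lambda_j)$. These pairs need two applications of Lemma~\ref{le:sweep} per entry. Treat each half recursively. There are $O(\log(n+1))$ levels, and the error bound follows from \eqref{eq:form} and \eqref{eq:kernel}.
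\end{proof}

\section{A semi-smooth Newton method with explicit matrices}\label{sec:local}

We now run \eqref{eq:newton} with an admissible matrix $M_k=M[\Theta]$. Put $X^k=G+\A^*y^k$. Since $\V_\Theta X^k=P(X^k)$, the step can be written as $\A\V_\Theta X^{k+1}=b$, which is the form used in \cite{ABH}.

The first condition in \eqref{eq:adm} gives a contraction in the norm of $J(y^k)$. If $\bar X=G+\A^*\bar y$ is singular, that is, if strict complementarity fails, this norm can jump from one iterate to the next. Passing directly to a fixed norm would lose a factor that depends on the instance. The second condition in \eqref{eq:adm} removes this loss.

\begin{theorem}[One-step estimate]\label{th:step}
Let $F(\bar y)=0$ and $\bar J:=J(\bar y)\succ0$. For every $\eta>0$ there are $C>0$ and a neighborhood of $\bar y$ with the following property. If $y$ lies in it, $0\le\delta\le1/3$, and $M$ is $\delta$-admissible at $y$, then $M\succ0$ and $y_+=y-M^{-1}F(y)$ satisfies
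$$\|y_+-\bar y\|_{\bar J}\le(1+\eta)\frac{\delta}{1-\delta}\|y-\bar y\|_{\bar J}+C\|y-\bar y\|_{\bar J}^2.$$
\end{theorem}

\begin{proof}
Put $d=y-\bar y$, $d_+=y_+-\bar y$, $E=\A^*d=X-\bar X$, $J=J(y)$ and $M=M[\Theta]$. Let $\bar\lambda$ be the ordered eigenvalues of $\bar X$, and let $\beta=\{i:\bar\lambda_i=0\}$. Obtain $\Omega'$ and $\Theta'$ from $\Omega$ and $\Theta$ by setting the entries in $\beta\times\beta$ to zero. Write $J'=M[\Omega']$ and $M'=M[\Theta']$. The constants below do not depend on $\delta$, $\Theta$ or $U$.

First we show that $J'\to\bar J$ as $d\to0$. Any sequence $d\to0$ has a subsequence along which $U$ converges, and the limit is an eigenbasis of $\bar X$ for $\bar\lambda$. The function $(s^++t^+)/(|s|+|t|)$ is continuous away from the origin, and the weights of $\bar J$ vanish on $\beta\times\beta$. So $\Omega'$ tends to the weights of $\bar J$, which proves the claim. Hence, for small $d$,
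\begin{equation}\label{eq:close}
(1+\eta)^{-1}\bar J\preceq J'\preceq(1+\eta)\bar J,\qquad M\succeq M'\succeq(1-\delta)J'\succ0.
\end{equation}

Next we show that the error in the discarded block acts on $d$ only at second order. For $i\in\beta$, Weyl's inequality gives $|\lambda_i|\le\|E\|$, and so $\|\bar Xu_i\|=\|\lambda_iu_i-Eu_i\|\le2\|E\|$. For distinct $i,j\in\beta$ we have $u_i^TXu_j=0$. With $\bar X^\dagger$ the pseudoinverse, it follows that
$$u_i^TEu_j=-u_i^T\bar Xu_j=-(\bar Xu_i)^T\bar X^\dagger(\bar Xu_j)=O(\|d\|^2).$$
Since $\Theta_{ii}=\Omega_{ii}$, only distinct indices contribute to the next sum, and thus
$$(M-J)d-(M'-J')d=\sum_{i,j\in\beta}(\Theta_{ij}-\Omega_{ij})(u_i^TEu_j)\,(v_i\circ v_j)=O(\|d\|^2).$$

Theorem~\ref{th:ss} gives $F(y)=Jd+O(\|d\|^2)$. Therefore
$$Md_+=Md-F(y)=(M'-J')d+O(\|d\|^2).$$
Take the inner product with $d_+$. Using \eqref{eq:close} and $-\delta J'\preceq M'-J'\preceq\delta J'$, we get
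$$(1-\delta)\|d_+\|_{J'}^2\le\delta\|d\|_{J'}\|d_+\|_{J'}+O(\|d\|^2)\|d_+\|_{J'}.$$
Divide by $(1-\delta)\|d_+\|_{J'}$, if it is nonzero, and change norms by \eqref{eq:close}.
\end{proof}

\begin{theorem}[Local convergence]\label{th:local}
Let $F(\bar y)=0$ and $\bar J=J(\bar y)\succ0$, put $N=\max\{m,n\}$, and let $y^0$ be close enough to $\bar y$.
\begin{itemize}
\item[\bf(i)] For fixed $p$, iteration \eqref{eq:newton} with the matrices of Theorem~\ref{th:assembly}(i) costs $O(pN^3)$ per step. It converges Q-linearly in $\|\cdot\|_{\bar J}$, with asymptotic factor at most $1/(T_p(3)-1)$.
\item[\bf(ii)] With the matrices of Theorem~\ref{th:assembly}(ii) and $p_k=\lceil\log_3(1/\|F(y^k)\|)\rceil$, it converges Q-quadratically. For $\eps\le1/10$ it reaches $\|F(y^k)\|\le\eps$ in $O(N^3(\log\log(1/\eps))^3)$ operations, with an absolute implied constant.
\end{itemize}
\end{theorem}

\begin{proof}
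We have $\delta_p/(1-\delta_p)=1/(T_p(3)-1)\le1/2$. Theorem~\ref{th:step} with $\eta=1/2$ gives convergence from nearby points, and letting $\eta\to0$ gives the factor in (i).

For (ii), the relations $F(y)=J(y)d+O(\|d\|^2)$ and $J(y)\succeq J'$ show that $\|F(y)\|$ and $\|y-\bar y\|$ are comparable near $\bar y$. Since $\delta_{p_k}\le\|F(y^k)\|$, Theorem~\ref{th:step} gives quadratic convergence. In a smaller neighborhood, $\|F(y^0)\|\le1/2$ and $\|F(y^{k+1})\|\le\|F(y^k)\|^{3/2}$. So there are $O(\log\log(1/\eps))$ steps with $\|F(y^k)\|>\eps$, and each has $p_k=O(\log(1/\eps))$.
\end{proof}

\section{Application to semidefinite least squares}\label{sec:global}

To obtain global bounds we smooth the projection. In this section $B$ is square and nonsingular, $b=e$, and $W=(BB^T)^{-1}$. Then $\A^*$ is injective, $\A W=e$ and $\A^*e=W^{-1}$. For $0<\eps\le1$ put
$$L=\log\big(2+n+\|G\|+\|W\|+\|W^{-1}\|+1/\eps\big).$$

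For $\mu>0$ let $P_\mu(X)=\frac12\big(X+(X^2+4\mu\Id)^{1/2}\big)$. This is the unique $Z\succ0$ with $Z-\mu Z^{-1}=X$. Put $S=Z-X=\mu Z^{-1}$, and let $z_i$ and $s_i$ be the eigenvalues of $Z$ and $S$ on $u_i$, so that $z_is_i=\mu$. The derivative $P_\mu'(X)$ is the inverse of $\Delta\mapsto\Delta+\mu Z^{-1}\Delta Z^{-1}$. Hence $F_\mu(y):=\A P_\mu(G+\A^*y)-e$ has Jacobian
$$J_\mu=M[\Omega^\mu]\succ0,\qquad \Omega^\mu_{ij}=\frac{z_iz_j}{z_iz_j+\mu}=\frac{z_i}{z_i+s_j},$$
which again has a Cauchy kernel.

Let $g(Z)=\|Z\|^2/(2\mu)-\log\det Z$, with conjugate $g^*$. By Theorem~\ref{th:sc}, the functions $\varphi(X)=g^*(X/\mu)$ and $f(y)=\varphi(G+\A^*y)-e^Ty/\mu$ are self-concordant on $\sym^n$ and $\R^n$. Their gradients are $P_\mu/\mu$ and $F_\mu/\mu$. We measure progress by
$$\nu(y,\mu)=\|\nabla f(y)\|_y^*=\mu^{-1/2}\|F_\mu(y)\|_{J_\mu^{-1}}.$$
Finally, set $\tau=1/(60\lceil\sqrt n\rceil)$, $\mu_0=1+14\|W\|\|G-W\|$ and $y^0=-\mu_0e$.

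\begin{lemma}\label{le:path}
The following statements hold.
\begin{itemize}
\item[\bf(i)] If $|d_i|\le\xi\min\{z_i,s_i\}$ for all $i$, then $\|\A(U\Diag(d)U^T)\|_{J_\mu^{-1}}\le\xi\sqrt{2n\mu}$.
\item[\bf(ii)] $\nu(y^0,\mu_0)\le1/12$.
\item[\bf(iii)] If $\nu(y,\mu)\le1/12$ and $\|F_\mu(y)+J_\mu h\|_{J_\mu^{-1}}\le\sqrt\mu/30$, then $\nu(y+h,(1-\tau)\mu)\le1/12$.
\item[\bf(iv)] If $\nu(y,\mu)\le1/12$, then $\|P_\mu(X)-\bar Z\|\le\frac{13}{12}\sqrt{n\mu}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:form} and the Cauchy--Schwarz inequality, for every $h$,
$$\sum_id_i\,u_i^T(\A^*h)u_i\le\Big(\sum_id_i^2/\Omega^\mu_{ii}\Big)^{1/2}\|h\|_{J_\mu}.$$
Moreover $d_i^2/\Omega_{ii}^\mu\le\xi^2\min\{z_i,s_i\}(z_i+s_i)\le2\xi^2\mu$.

(ii) Take $\mu=\mu_0$ and $X_c=W-\mu W^{-1}$. Then $P_\mu(X_c)=W$, and $X^0=G+\A^*y^0$ equals $X_c+(G-W)$. At $X_c$ we have $\Omega^\mu_{ij}\le\|W\|^2/\mu$, so the local norm for $\varphi$ satisfies $\rho:=\|G-W\|_{X_c}\le1/14$. For $H=\nabla\varphi(X^0)-\nabla\varphi(X_c)$, Theorem~\ref{th:sc} gives
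$$\|H\|^*_{X^0}\le\frac{1}{1-\rho}\Big(\rho+\frac{\rho^2}{1-\rho}\Big)\le\frac{14}{169}<\frac1{12}.$$
Since $\nabla f(y^0)=\A H$ and $\|\A^*h\|_{X^0}=\|h\|_{y^0}$, the claim follows.

(iii) Here $\rho:=\|h\|_y\le\frac1{12}+\frac1{30}=\frac7{60}$. By Theorem~\ref{th:sc},
$$\nu(y+h,\mu)\le\frac1{1-\rho}\Big(\frac1{30}+\frac{\rho^2}{1-\rho}\Big)\le\frac{155}{2809}<\frac1{18}.$$
Now fix the point $y+h$ and pass to $\mu'=(1-\tau)\mu$. Since $z_i-s_i=\lambda_i$ is unchanged, the new eigenvalues are $z_i'=z_i-d_i$ and $s_i'=s_i-d_i$ with $d_i\ge0$. The ratios $z_i'/z_i$ and $s_i'/s_i$ are at most one and have product $1-\tau$, so each is at least $1-\tau$. Thus $d_i\le\tau\min\{z_i,s_i\}$ and $J_{\mu'}\succeq(1-\tau)J_\mu$. By (i),
$$\nu(y+h,\mu')\le\frac{1/18+\tau\sqrt{2n}}{1-\tau}\le\frac{60}{59}\Big(\frac1{18}+\frac1{40}\Big)<\frac1{12}.$$

(iv) Write $\nu=\nu(y,\mu)$, and put $\Delta=-P_\mu'(X)\A^*J_\mu^{-1}F_\mu(y)$ and $\tilde Z=Z+\Delta$. Then $\A\tilde Z=e$, and
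$$\|\Delta\|^2+\mu\|Z^{-1/2}\Delta Z^{-1/2}\|^2=\langle\Delta,P_\mu'(X)^{-1}\Delta\rangle=\mu\nu^2.$$
So $\|\Delta\|\le\nu\sqrt\mu$ and $0\prec\tilde Z\preceq(1+\nu)Z$. Since $Z-G=S+\A^*y$, every feasible $Y$ satisfies
\begin{equation}\label{eq:gap}
\langle Z-G,\tilde Z-Y\rangle=\langle S,\tilde Z-Y\rangle\le(1+\nu)n\mu-\langle S,Y\rangle.
\end{equation}
Take $Y=\bar Z$, and use $\langle S,\bar Z\rangle\ge0$ and the optimality condition $\langle\bar Z-G,\tilde Z-\bar Z\rangle\ge0$. This gives $\langle Z-\bar Z,\tilde Z-\bar Z\rangle\le(1+\nu)n\mu$. Hence $t=\|Z-\bar Z\|$ satisfies $t(t-\nu\sqrt\mu)\le(1+\nu)n\mu$, which forces $t\le(1+\nu)\sqrt{n\mu}$.
\end{proof}

The global method has no line search and no inner iterations:
\begin{equation}\label{eq:path}
y^{k+1}=y^k-\tfrac89M_k^{-1}F_{\mu_k}(y^k),\qquad\mu_{k+1}=(1-\tau)\mu_k.
\end{equation}
Here $M_k=M[\Theta]$ with $\Theta_{ij}=z_i\kappa_1(z_i,s_j)=\frac23\min\{1,z_i/s_j\}$, evaluated at $(y^k,\mu_k)$.

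\begin{theorem}[Global complexity]\label{th:global}
Iteration \eqref{eq:path} produces $Z\succ0$ with $\|Z-\bar Z\|\le\eps$ in $O(n^{3.5}L)$ operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:sweep}, each entry of $M_k$ costs $O(n)$, so a step costs $O(n^3)$. By \eqref{eq:form} and \eqref{eq:kernel}, with $\mu=\mu_k$,
\begin{equation}\label{eq:third}
\tfrac23J_\mu\preceq M_k\preceq\tfrac43J_\mu.
\end{equation}
The eigenvalues of $\frac89M_k^{-1}J_\mu$ therefore lie in $[\frac23,\frac43]$. So the step $h=y^{k+1}-y^k$ satisfies $\|F_\mu(y^k)+J_\mu h\|_{J_\mu^{-1}}\le\frac13\sqrt\mu\,\nu(y^k,\mu)$. By Lemma~\ref{le:path}(ii), (iii) and induction, $\nu(y^k,\mu_k)\le1/12$ for all $k$. Stop at the first $k$ with $\mu_k\le\eps^2/(4n)$. Then $k=O(\sqrt n\,L)$, and Lemma~\ref{le:path}(iv) bounds the error of $Z=P_{\mu_k}(X^k)$.
\end{proof}

Along the path, the numbers $z_i$ and $s_i$ occupy only $O(L)$ scales. A separable expansion then becomes affordable, and it allows fast matrix multiplication.

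\begin{theorem}[Subcubic complexity]\label{th:fast}
Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $\omega>2$. Then a matrix $\hat Z\succ0$ with $\|\hat Z-\bar Z\|\le\eps$ can be found deterministically in $O(n^{\omega+1/2}L^2)$ operations. By \cite{CW}, $O(n^{2.88}L^2)$ operations suffice.
\end{theorem}

\begin{proof}
We implement a step satisfying Lemma~\ref{le:path}(iii) with $O(L)$ matrix products and inversions of positive definite matrices. Each of these costs $O(n^\omega)$ \cite{Strassen}. Assume $\nu(y,\mu)\le1/12$ and $\eps^2/(8n)\le\mu\le\mu_0$.

We first bound the eigenvalues. Since $\|\bar Z-G\|\le\|W-G\|$, Lemma~\ref{le:path}(iv) gives $\|Z\|,\|\tilde Z\|\le2^{O(L)}$. Taking $Y=W$ in \eqref{eq:gap} gives $\|S\|\le\|W^{-1}\|\langle S,W\rangle\le2^{O(L)}$. As $z_is_i=\mu$, all $z_i$ and $s_i$ lie in $[1/R,R]$, where $R=2^{\lceil c_0L\rceil}$ and $c_0$ is an absolute constant.

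Next run Heron's iteration $Y_0=2R\Id$, $Y_{j+1}=\frac12\big(Y_j+Y_j^{-1}(X^2+4\mu\Id)\big)$. The eigenvalue of $Y_j$ on $u_i$ decreases to $z_i+s_i$, and its error is at least halved at each step. Put $\xi=1/(1000n)$. After $O(L)$ steps, $\hat Z=(Y_j+X)/2$ and $\hat S=(Y_j-X)/2$ have eigenvalues
$$\hat z_i=z_i+d_i,\qquad\hat s_i=s_i+d_i,\qquad0\le d_i\le\xi\min\{z_i,s_i\}.$$

For the matrix we use the classical rational expansion of the Cauchy kernel; see \cite{Moussa}. Let $t_\ell=4^{\ell-1}/R$ for $1\le\ell\le K$, where $K=O(L)$ is such that $t_K\ge2R$. Put $r_\ell(a)=\prod_{k\le\ell}\frac{a-t_k}{a+t_k}$ and $g_\ell(a)=r_{\ell-1}(a)/(a+t_\ell)$. Since $(a+t)(c+t)-(a-t)(c-t)=2t(a+c)$, the following sum telescopes:
$$\sum_{\ell=1}^K2t_\ell\,g_\ell(a)g_\ell(c)=\frac{1-r_K(a)r_K(c)}{a+c}.$$
Each point of $[1/R,2R]$ is within a factor two of some $t_\ell$, so $|r_K|\le1/3$ on that interval. Now form
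$$\hat M=\sum_{\ell=1}^K2t_\ell\,\big(B^T\hat Zg_\ell(\hat Z)B\big)\circ\big(B^Tg_\ell(\hat S)B\big).$$
This is $M[\Theta]$ with $\Theta_{ij}=\hat z_i\big(1-r_K(\hat z_i)r_K(\hat s_j)\big)/(\hat z_i+\hat s_j)$. The ratios $\Theta_{ij}/\Omega_{ij}^\mu$ lie between $\frac89(1+\xi)^{-1}$ and $\frac{10}9(1+\xi)$, so $\hat M$ satisfies \eqref{eq:third}. By Lemma~\ref{le:path}(i), the step $h=-\frac89\hat M^{-1}(\A\hat Z-e)$ obeys
$$\|F_\mu(y)+J_\mu h\|_{J_\mu^{-1}}\le\sqrt\mu\Big(\frac1{36}+\frac43\xi\sqrt{2n}\Big)\le\frac{\sqrt\mu}{30}.$$
Stop as in Theorem~\ref{th:global} and return $\hat Z$. Its error is at most $(\frac{13}{12}+\xi)\sqrt{n\mu}\le\eps$.
\end{proof}

\section{The nearest correlation matrix problem}\label{sec:ncm}

We now answer the question of the introduction. The nonsingularity of $\bar J$ is due to Qi and Sun \cite{QiSun}; we include the short argument.

\begin{theorem}\label{th:ncm}
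Let $B$ be square and nonsingular and let $b=e$. For every $G\in\sym^n$, equation \eqref{eq:main} has a solution $\bar y$, and Theorem~\ref{th:local} applies to it. In particular, $p=1,2,3$ give iterations of cost $O(n^3)$ with asymptotic factors at most $1/2$, $1/16$ and $1/98$.
\end{theorem}

\begin{proof}
A solution exists because $\A$ is onto and $(BB^T)^{-1}\succ0$ is feasible. Suppose $h^T\bar Jh=0$. At $\bar y$ we have $\Omega_{ij}>0$ whenever $\lambda_i>0$, so \eqref{eq:form} gives $\bar Z\A^*h=0$. Hence $(B^T\bar ZB)\Diag(h)=0$. The diagonal of this matrix is $h$, so $h=0$.
\end{proof}

From now on $B=\Id$. For $p=2$, forming and factoring $M_k$ takes at most $7n^3+n^3/3$ operations to leading order. This is less than the roughly $9n^3$ of a spectral decomposition by the symmetric QR algorithm \cite{GVL}, and the methods of \cite{ABH,QiSun} need such a decomposition at every step. The outputs of Section~\ref{sec:global} can also be made exactly feasible. Raising the diagonal to $1+\eps$ and dividing by $1+\eps$ gives a correlation matrix within $(n+1)\eps$ of $\bar Z$.

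We finish with the iteration of \cite[Section 5]{ABH}. It solves $\diag(\Pi X^{k+1})=e$, where $\Pi=\sum_{\lambda_i>0}u_iu_i^T$ is computed from $X^k$. On symmetric matrices, $\diag(\Pi H)=\diag\big(\frac12(\Pi H+H\Pi)\big)$. So this is \eqref{eq:newton} with the matrix
$$D=\Diag(\diag\Pi)=M[\Theta^0],\qquad\Theta^0_{ij}=\tfrac12\big(\mathbf 1_{\lambda_i>0}+\mathbf 1_{\lambda_j>0}\big).$$
Thus it replaces every weight $\lambda_i/(\lambda_i+|\lambda_j|)$ with $\lambda_i>0\ge\lambda_j$ by $1/2$. At a nonsingular $X$, the operator $\V_{\Theta^0}$ is a Clarke Jacobian only if all these weights equal $1/2$. The iteration nevertheless converges locally.

\begin{proposition}
Suppose that $\bar X$ is nonsingular, and let $\bar D$ be the matrix $D$ at $\bar y$. The iteration map of \cite{ABH} has derivative $\Id-\bar D^{-1}\bar J$ at $\bar y$. The iteration converges locally and Q-linearly in $\|\cdot\|_{\bar D}$, with asymptotic factor at most
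$$\sigma=\max_{\bar\lambda_i>0>\bar\lambda_j}\frac{|\bar\lambda_i+\bar\lambda_j|}{\bar\lambda_i-\bar\lambda_j}<1\qquad(\max\emptyset:=0).$$
\end{proposition}

\begin{proof}
At $\bar y$ we have $\bar Z\preceq\|\bar Z\|\Pi$ and $\diag\bar Z=e$, so $\bar D\succ0$. Both $D$ and $F$ are smooth near $\bar y$, and $F(\bar y)=0$, which gives the derivative. Finally, $|\Omega_{ij}-\Theta^0_{ij}|\le\sigma\Theta^0_{ij}$ at $\bar y$, so $-\sigma\bar D\preceq\bar J-\bar D\preceq\sigma\bar D$ by \eqref{eq:form}.
\end{proof}

No diagonal matrix admits a uniform bound, including the preconditioner of \cite{BH}.

\begin{proposition}
Let $n=2r$, $t\ge1$, $C=(1-\frac1r)ee^T+\frac1r\Id\in\sym^r$, and
$$G=\begin{pmatrix}C&C+t\Id\\C+t\Id&C\end{pmatrix}.$$
Then $\bar X$ is nonsingular, and for every diagonal $D\succ0$ the ratio of the extreme eigenvalues of $D^{-1}\bar J$ is at least $\max\{n/8,t/2\}$. The spectral radius of $\Id-\bar D^{-1}\bar J$ is at least $1-\min\{8/n,2/t\}$.
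\end{proposition}

\begin{proof}
Let $x_i$ be orthonormal eigenvectors of $C$, with eigenvalues $c_i>0$. These sum to $r$, and $r-1$ of them equal $1/r$. The matrix $G-t\Id$ has eigenvalue $2c_i$ on $(x_i,x_i)$ and $-2t$ on $(x_i,-x_i)$. All four blocks of its projection equal $C$, so $\bar y=-te$ and $\bar D=\frac12\Id$.

Let $h\in\R^n$ consist of $r$ ones followed by $r$ minus ones. Then $\Diag(h)$ exchanges $(x_i,x_i)$ and $(x_i,-x_i)$. By \eqref{eq:form},
$$e^T\bar Je=\frac n2,\qquad h^T\bar Jh=2\sum_{i=1}^r\frac{c_i}{c_i+t}\le\min\Big\{4,\frac nt\Big\}.$$
Since $e^TDe=h^TDh$ for every diagonal $D$, and $h^T\bar Dh=n/2$, both claims follow.
\end{proof}

For $t=1$, this $G$ has unit diagonal and entries in $[0,2]$, the range used in Experiment 5.7 of \cite{ABH}. The linearized diagonal iteration then has spectral radius at least $1-8/n$, while Theorem~\ref{th:ncm} gives a factor of at most $1/16$ at the same order of cost.

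\section{Concluding remarks}

The explicit Newton system sought in \cite{ABH} can be had at cubic cost, with a local rate independent of the dimension, the data and strict complementarity. The same Cauchy structure gives a subcubic algorithm for the weighted nearest correlation matrix problem. The neighborhoods in Section~\ref{sec:local} do depend on the data. All our bounds are operation counts in exact arithmetic, and we have run no numerical experiments. Fast polynomial arithmetic can be unstable, so the running sums of Theorem~\ref{th:assembly}(i) are the natural version to implement. They can also serve in existing Newton codes as a preconditioner, with condition number at most $2$ for $p=1$ and $9/8$ for $p=2$.

\begin{thebibliography}{99}\small
\bibitem{ABH} N. F. Armijo, Y. Bello-Cruz, G. Haeser, A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem, arXiv:2401.04657 (2024).
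\bibitem{BH} R. Borsdorf, N. J. Higham, A preconditioned Newton algorithm for the nearest correlation matrix, IMA J. Numer. Anal. 30 (2010).
\bibitem{CVZ} H. Cohen, F. Rodriguez Villegas, D. Zagier, Convergence acceleration of alternating series, Experiment. Math. 9 (2000).
\bibitem{CW} D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990).
\bibitem{Dai} Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).
\bibitem{GG} J. von zur Gathen, J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.
\bibitem{Gerasoulis} A. Gerasoulis, A fast algorithm for the multiplication of generalized Hilbert matrices with vectors, Math. Comp. 50 (1988).
\bibitem{GVL} G. H. Golub, C. F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, 2013.
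\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).
\bibitem{Higham} N. J. Higham, Computing the nearest correlation matrix---a problem from finance, IMA J. Numer. Anal. 22 (2002).
\bibitem{Im} H. Im, W. L. Jung, D. Torregrosa-Bel\'en, H. Wolkowicz, Projection, degeneracy, and singularity degree for spectrahedra, arXiv:2407.06408 (2024).
\bibitem{Kim} M. Kim, G. J. Martyna, S. Ismail-Beigi, Complex time, shredded propagator method for large-scale GW calculations, arXiv:1904.10512 (2019).
\bibitem{LSW} Y. T. Lee, A. Sidford, S. C.-W. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, FOCS 2015.
\bibitem{LS} A. S. Lewis, H. S. Sendov, Twice differentiable spectral functions, SIAM J. Matrix Anal. Appl. 23 (2001).
\bibitem{Malick} J. Malick, A dual approach to semidefinite least-squares problems, SIAM J. Matrix Anal. Appl. 26 (2004).
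\bibitem{Moussa} J. E. Moussa, Minimax separation of the Cauchy kernel, arXiv:1909.06911 (2019).
\bibitem{NN} Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
\bibitem{PRT} V. Y. Pan, J. H. Reif, S. R. Tate, The power of combining the techniques of algebraic and numerical computing, FOCS 1992.
\bibitem{QiSun} H. Qi, D. Sun, A quadratically convergent Newton method for computing the nearest correlation matrix, SIAM J. Matrix Anal. Appl. 28 (2006).
\bibitem{Strassen} V. Strassen, Gaussian elimination is not optimal, Numer. Math. 13 (1969).
\bibitem{SunSun} D. Sun, J. Sun, Semismooth matrix-valued functions, Math. Oper. Res. 27 (2002).
\bibitem{TTT} K. C. Toh, R. H. T\"ut\"unc\"u, M. J. Todd, Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems, Pac. J. Optim. 3 (2007).
\end{thebibliography}

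\end{document}
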